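# Privacy Amplification and Its Reversal for the Truncated Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning the Gaussian mechanism on a bounded convex set can only improve its differential privacy guarantee, but conditioning is not post-processing. We ask how many Gaussian releases one truncated release is worth to an adversary. For identifying the input among any number of candidates, the answer is at most one: truncation never increases mutual information or the success probability of exact or list reconstruction, under any prior. For attribute inference, the answer is unbounded. In dimension $d$, truncation to a cube can expose $d^{1-o(1)}$ bits that the Gaussian mechanism protects with $\epsilon=1/d$. We also determine the cost of simulating the truncated mechanism to total variation error $\delta$. For every convex body, $1+\lceil\log_2(\sqrt d/\delta)\rceil$ Gaussian releases suffice. For the cube, the optimal number is asymptotic to $\frac{\sigma^2}{2\rho^2}\log(\sqrt d/\delta)$, where $\rho$ is the distance from the real axis to the complex zeros of the normalizing constant.

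## 1 Introduction

Post-processing is the strongest reason to regard one mechanism as more private than another. If the first can be computed from the output of the second, then every attack on the first transfers to the second, whatever the attacker knows or wants to learn.

Hu et al. [1] study two Gaussian mechanisms with bounded support. The *rectified* mechanism clips a Gaussian release to a cube, and the *truncated* mechanism conditions the release on landing in the cube. They show that both improve on the Gaussian mechanism in Fisher information loss and per-instance Rényi differential privacy. For rectification, the comparison follows from post-processing. They remark that truncation is not of this form, and treat it by direct calculation. Their calculation compares two inputs at a time, so it does not settle what happens when the adversary's prior is spread over many inputs.

We therefore ask: *how many Gaussian releases is one truncated release worth?* In particular, can truncation ever help an adversary?

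It can. Take $\Theta(\log d)$ random records in $\{\pm1\}^d$ whose columns all have the same secret parity, and release their average. As $d$ grows, Gaussian noise hides the parity almost perfectly, while the truncated mechanism at the same noise scale reveals it almost surely. Yet an adversary who tries to guess the whole dataset never benefits from truncation.

**Contributions.**

1. We prove that truncation to any convex body reduces every homogeneous submodular measure of leakage (Theorem 4.1). The proof extends the two-hypothesis comparison of Gopi, Lee and Liu [2] to any number of hypotheses (Theorem 4.2).
2. We show that the comparison can reverse completely for attribute inference, even against a Gaussian mechanism with arbitrarily small fixed noise (Theorem 4.4).
3. We show that logarithmically many Gaussian releases simulate the truncated mechanism on any convex body (Theorem 5.1). For the cube used in [1], we give matching upper and lower bounds, including the leading constant (Theorem 5.2).

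## 2 Background & Related Work

We review orderings of mechanisms (Section 2.1), known guarantees for truncation (Section 2.2), and the sources of our techniques (Section 2.3).

### 2.1 Comparing Mechanisms

Exact and approximate post-processing correspond to Blackwell's order and Le Cam's deficiency [3]. Körner and Marton [4] introduced two weaker orders. A channel is *more capable* than another if it carries at least as much information about the input under every prior. It is *less noisy* if this also holds for every variable correlated with the input. Our results show that the Gaussian channel is more capable than its truncation, while no Gaussian channel is less noisy than the truncation to an interval.

For ordered families with monotone likelihood ratio, pairwise comparison is Lehmann's order. Cheng and Kim [5] show that mutual information respects this order. That is the closest precedent for the scalar case of Theorem 4.1. A general convex body has no such ordering.

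### 2.2 Mechanisms with Bounded Support

Privacy bounds for the truncated Gaussian appear in [1, 6, 7, 8]. The strongest general comparison we know is [2, Theorem 2.1]. If two $\kappa$-strongly convex potentials on a convex set differ by a $G$-Lipschitz function, then the $(\epsilon,\delta)$ curve of their Gibbs measures is dominated by that of $\mathcal N(0,1)$ and $\mathcal N(G/\sqrt\kappa,1)$. All of these results are pairwise or infinitesimal.

### 2.3 Gaussian Comparison and Simulation

Our amplification proof combines Eldan's stochastic localization [9], in its Bayesian form [10], with the sign argument behind the Slepian–Kahane inequalities [11]. A related result is the entropic Kneser–Poulsen theorem of Aishwarya and Li [12], which compares two Gaussian channels whose inputs differ by a contraction.

Lou, Bresler and Pananjady [13] use signed kernels to turn a Gaussian observation into a sample from a non-Gaussian location model or a Gaussian model with nonlinear mean, at a polylogarithmic cost in noise. Our upper bound for the cube follows the same idea of inverting the heat flow. We treat a different family and choose a frequency cutoff that attains the optimal exponent.

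Our simulator for general bodies is the proximal sampler of Lee, Shen and Tian [14], with its forward step supplied by Gaussian releases. See [15] for that sampler with stochastic gradients. Oscillating and moment-matching priors are standard tools for statistical lower bounds [16, 17].

## 3 Privacy Mechanisms

Let $\mathcal B\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, extended to $\mathbb C$. Norms of vectors are Euclidean unless marked otherwise.

**Definition 3.1.** On a query answer $\theta\in\mathbb R^d$, the *Gaussian mechanism* with noise $\tau$ samples from $G^\tau_\theta=\mathcal N(\theta,\tau^2I)$. The *truncated Gaussian mechanism* samples from $T_\theta=\mathcal N^T(\theta,\sigma^2,\mathcal B)$, which is $G^\sigma_\theta$ conditioned on $\mathcal B$.

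**Definition 3.2.** The *simulation cost* $n^*(\mathcal B,\delta)$ is the least $n\ge1$ for which some Markov kernel $R$ satisfies
$$\sup_{\theta\in\mathbb R^d}\mathrm{TV}\big(R\,(G_\theta^\sigma)^{\otimes n},\,T_\theta\big)\le\delta .$$

By sufficiency, $n$ releases with noise $\sigma$ are equivalent to one release with noise $\sigma/\sqrt n$. The corresponding cost for the rectified mechanism is $1$, even at $\delta=0$.

**Definition 3.3.** An *identification gain* is a continuous function $F:[0,\infty)^m\to\mathbb R$ such that
$$F(c\ell)=cF(\ell)\quad(c\ge0),\qquad F(\ell\vee\ell')+F(\ell\wedge\ell')\le F(\ell)+F(\ell').$$
For laws $P_1,\dots,P_m$ with densities $p_i$, the associated *leakage* is $F[P_i]=\int F(p_1,\dots,p_m)$.

Let a secret $S\in[m]$ have prior $\pi$, and let $X\sim P_S$. The following quantities are leakages.

| Quantity | $F(\ell)$ |
|---|---|
| Optimal probability of guessing $S$ | $\max_i\pi_i\ell_i$ |
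| Optimal probability that a list of $k$ guesses contains $S$ | sum of the $k$ largest $\pi_i\ell_i$ |
| Mutual information $I(S;X)$ | $\sum_i\pi_i\ell_i\log\big(\ell_i/\sum_j\pi_j\ell_j\big)$ |
| Privacy curve $\delta(\epsilon)$, for $m=2$ | $\max(\ell_1,e^\epsilon\ell_2)-e^\epsilon\ell_2$ |

The first two are submodular because they equal $\int_0^\infty\min\{k,\#\{i:\pi_i\ell_i>s\}\}\,ds$. The third has nonpositive mixed partial derivatives. The fourth is a weighted maximum minus a linear function.

## 4 Privacy Amplification

We first consider secrets that determine the query answer (Section 4.1), and then secrets that determine only its distribution (Section 4.2).

### 4.1 Amplification for Identification

**Setup.** There are $m$ candidate datasets, with arbitrary query answers $\theta_1,\dots,\theta_m\in\mathbb R^d$.

**Theorem 4.1.** *For every convex body $\mathcal B$ and every identification gain $F$,*
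$$F[T_{\theta_i}]\le F[G^\sigma_{\theta_i}].$$
*If $\mathcal B=[-a,a]^d$, the noise on the right can be increased to $\sigma/\sqrt\lambda$. Here $\lambda<1$ depends only on $a/\sigma$ and satisfies $\lambda\le 2a^2/\sigma^2$.*

For the cube, the amplification therefore holds uniformly over inputs, priors and dimensions. The comparison also extends to the regularized exponential mechanism and to adaptive composition.

**Theorem 4.2.** *Let $P_i\propto e^{-U_i}$ on $\mathcal B$, where each $U_i$ is continuous and $\sigma^{-2}$-strongly convex. Suppose there are vectors $u_i$ such that $U_i-U_j$ is $(\|u_i-u_j\|/\sigma)$-Lipschitz for all $i,j$. Then every identification gain satisfies*
$$F[P_i]\le F[\mathcal N(u_i,I)].$$
*Suppose round $t$ of an adaptive composition satisfies these assumptions for every history, with fixed vectors $u_{t,i}$. Then the transcript satisfies the same inequality, with $u_i$ the concatenation of the $u_{t,i}$.*

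Taking $m=2$ recovers [2, Theorem 2.1] on convex bodies. Both theorems are proved in Appendix A. The idea is to reveal the output gradually through Brownian noise. At every instant, each pair of hypotheses separates no faster than it would under the Gaussian mechanism. Submodularity turns these pairwise bounds into a bound for all $m$ hypotheses.

### 4.2 Reversal for Attribute Inference

**Setup.** Let $\mathcal B=[-a,a]^d$. As in [1], denote the normalizing constant of one coordinate by
$$\Delta(\theta)=\Phi\Big(\frac{a-\theta}\sigma\Big)-\Phi\Big(\frac{-a-\theta}\sigma\Big).$$
Under the Gaussian mechanism, the mean of a bounded statistic is an entire function of $\theta$. Dividing by $\Delta$ introduces poles, and an adversary can isolate any one of them.

**Lemma 4.3.** *The function $\Delta$ has nonreal zeros. For each zero $z$, the statistic*
$$w(x)=-\frac{\Phi\big(\frac{x-z}\sigma\big)-\Phi\big(\frac{-a-z}\sigma\big)}{\sigma\,\phi\big(\frac{x-z}\sigma\big)}$$
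*is bounded on $[-a,a]$ and satisfies*
$$\mathbb E_{X\sim\mathcal N^T(\theta,\sigma^2,[-a,a])}\,w(X)=\frac1{\theta-z}\qquad\text{for all }\theta\in\mathbb R .$$

Gaussian noise damps a frequency $\omega$ in the prior by $e^{-\sigma^2\omega^2/2}$. The statistic $w$ damps it only by $e^{-|\operatorname{Im}z|\,\omega}$. Summing $w$ over coordinates gives the following attacks.

**Theorem 4.4.** *Fix any $a,\sigma,\tau>0$ and let $d\to\infty$. Implied constants may depend on $a,\sigma,\tau$.*

*(a) There is $k=\Theta(\log d)$ with the following property. Given $S\in\{\pm1\}$, draw $D$ uniformly from the matrices in $\{\pm1\}^{k\times d}$ whose columns each have product $S$. Let $\theta$ be the average of the rows. The two output laws of $G^\tau_\theta$, for $S=\pm1$, have total variation distance at most $d^{-\Omega(\log\log d)}$. One sample from $T_\theta$ determines $S$ with error probability at most $e^{-\Omega(\sqrt d)}$.*

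*(b) There is a randomized query $f:\{\pm1\}^N\to\mathbb R^d$, with $N\ge d\,e^{-O(\sqrt{\log d})}$, such that $G^\tau_{f(D)}$ is $(1/d,0)$-differentially private with all pairs of datasets counted as neighbors. For every $D$, one sample from $T_{f(D)}$ determines all of $D$ with probability at least $1-1/d$.*

The proofs are in Appendix B. A sensitivity-based analysis that conditions on all other randomness remains valid after truncation. An analysis that benefits from hidden randomness in the data or the query need not.

## 5 Simulation of the Truncated Gaussian Mechanism

Theorem 4.4 shows that no fixed number of Gaussian releases can replace one truncated release in every dimension. We now determine how many are needed.

### 5.1 Convex Bounded Support

Given independent releases $Y_1,\dots,Y_n\sim G_\theta^\sigma$, sample
$$X_1\sim\mathcal N^T(Y_1,\sigma^2,\mathcal B),\qquad X_j\sim\mathcal N^T\Big(\frac{X_{j-1}+Y_j}2,\frac{\sigma^2}2,\mathcal B\Big)\quad(2\le j\le n).\tag{1}$$
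This procedure accesses $\theta$ only through the releases.

**Theorem 5.1.** *For every convex body $\mathcal B\subset\mathbb R^d$ and every $\delta\in(0,1)$, procedure (1) gives*
$$n^*(\mathcal B,\delta)\le1+\lceil\log_2(\sqrt d/\delta)\rceil .$$
*Conversely, for each fixed $\mathcal B$ and $\sigma$, we have $n^*(\mathcal B,\delta)=\Omega(\log(1/\delta))$ as $\delta\to0$. In particular, the truncated mechanism is not an exact post-processing of a Gaussian mechanism with any positive noise.*

### 5.2 $L_\infty$ Bounded Support

For the cube, the cost is governed by
$$\rho=\rho(a,\sigma)=\inf\{|\operatorname{Im}z|:\Delta(z)=0\}.$$

**Theorem 5.2.** *Fix $a,\sigma>0$. Then $\pi\sigma^2/(2a)\le\rho<\infty$. As $\sqrt d/\delta\to\infty$, with $d\ge1$ and $0<\delta\le1/4$ otherwise arbitrary,*
$$n^*([-a,a]^d,\delta)=(1+o(1))\,\frac{\sigma^2}{2\rho^2}\,\log\frac{\sqrt d}\delta .$$

The lower bound uses only the statistic of Lemma 4.3. The upper bound shows that no other attack forces a larger leading constant. Widening the cube does not make this constant vanish.

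**Proposition 5.3.** *As $a/\sigma\to\infty$, we have $\rho/\sigma\to\rho_\infty:=\inf\{|\operatorname{Im}\zeta|:\Phi(\zeta)=0\}$.*

The tabulated zeros of the complementary error function [18] give $\rho_\infty\approx2.816$. A wide cube therefore costs about $0.063\log(\sqrt d/\delta)$ releases. The three results of this section are proved in Appendices C–E.

## 6 Conclusion & Future Work

One truncated release is worth at most one Gaussian release for identifying the input. For general inference it is worth $\Theta(\log(d/\delta))$ releases in the worst case over convex supports, and for the cube the leading constant comes from the zeros of $\Delta$. We have not determined which convex bodies maximize this constant, or whether the Euclidean ball has a dimension-free cost. We also do not claim that the factor $\lambda$ in Theorem 4.1 is optimal.

## Broader Impact

Our attacks do not contradict the pairwise comparisons in [1, 2]. They are asymptotic and use constructed priors, and the small constant above suggests that they need very large dimension. We make no claim of a practical attack. Their lesson is that a guarantee relying on hidden randomness must be proved again when Gaussian noise is replaced by truncation. Rectification needs no such check.

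## Appendix

We rescale to $\sigma=1$ unless stated otherwise. We use two standard inequalities [19, 20]. If $P\propto e^{-U}$ on a convex body and $U$ is $\kappa$-strongly convex, then for every Lipschitz $f$ and every law $Q$,
$$\operatorname{Var}_Pf\le\frac{\operatorname{Lip}(f)^2}\kappa,\qquad W_2(Q,P)^2\le\frac2\kappa\,\mathrm{KL}(Q\|P).\tag{2}$$

### A Proof of Theorems 4.1 and 4.2

**Lemma A.1.** *Let $P_1,\dots,P_m$ have densities $p_i$ supported in $\mathcal B$. Let $b_i(t,y)$ be the mean of the density proportional to $p_i(x)e^{y\cdot x-t\|x\|^2/2}$. Suppose that*
$$\|b_i(t,y)-b_j(t,y)\|\le v(t)\|u_i-u_j\|\qquad\text{for all }i,j,\ t\ge0,\ y\in\mathbb R^d,$$
*where $\lambda=\int_0^\infty v(t)^2dt<\infty$. Then $F[P_i]\le F[\mathcal N(\sqrt\lambda\,u_i,I)]$ for every identification gain $F$.*

*Proof.* **Smoothing.** Continuity and homogeneity give $|F(\ell)|\le C\|\ell\|_1$. By generalized dominated convergence, the leakage is continuous under $L^1$ convergence of the densities.

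Let $\xi\in\mathbb R^m$ have a smooth, compactly supported density, and put
$$F_\varepsilon(\ell)=\mathbb EF(\ell_1e^{\varepsilon\xi_1},\dots,\ell_me^{\varepsilon\xi_m}).$$
This is an identification gain, and $|F_\varepsilon(\ell)-F(\ell)|\le o(1)\|\ell\|_1$ uniformly as $\varepsilon\to0$. It is a convolution in the variables $\log\ell_i$. Hence it is smooth on $(0,\infty)^m$, and each derivative in those variables is $O(\|\ell\|_1)$. We may therefore assume that $F$ has these properties.

**The Gaussian value.** For a standard normal vector $Z$, define
$$V(r,\ell)=\mathbb E\,F\big((\ell_ie^{\sqrt r\,u_i\cdot Z-r\|u_i\|^2/2})_{i\le m}\big),\qquad H_{ij}=\ell_i\ell_j\,\partial_i\partial_jV .$$
Each $V(r,\cdot)$ is homogeneous and submodular, and obeys the same derivative bounds as $F$. Homogeneity gives $\sum_jH_{ij}=0$, and submodularity gives $H_{ij}\le0$ for $i\ne j$. Thus any vectors $x_i$ satisfy
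$$\sum_{i,j}H_{ij}\,x_i\cdot x_j=\sum_{i<j}|H_{ij}|\,\|x_i-x_j\|^2.\tag{3}$$
Itô's formula for geometric Brownian motion gives $\partial_rV=\frac12\sum_{i,j}H_{ij}\,u_i\cdot u_j$.

**Interpolation.** Let $B_t$ be a Brownian motion in $\mathbb R^d$. Set
$$r(t)=\int_t^\infty v(s)^2ds,\qquad L_i(t)=\int p_i(x)e^{B_t\cdot x-t\|x\|^2/2}dx .$$
Then $L_i(0)=1$ and $dL_i=L_i\,b_i(t,B_t)\cdot dB_t$. By (3), the drift of $V(r(t),L(t))$ is
$$\frac12\sum_{i<j}|H_{ij}|\Big(\|b_i-b_j\|^2-v(t)^2\|u_i-u_j\|^2\Big)\le0 .$$
The $b_i$ lie in $\mathcal B$, so the integrand of the stochastic integral is $O(\|L(t)\|_1)$. It is therefore square integrable on bounded time intervals. Consequently,
$$\mathbb EV(r(t),L(t))\le V(\lambda,\mathbf 1)=F[\mathcal N(\sqrt\lambda\,u_i,I)].$$

As a function of $B_t$, the variable $L_i(t)$ is the density of $tX+\sqrt tZ$ relative to $\mathcal N(0,tI)$, where $X\sim P_i$ is independent of $Z$. By homogeneity, the left side is the leakage of the laws
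$$\big(P_i*\mathcal N(0,I/t)\big)\otimes\mathcal N(\sqrt{r(t)}\,u_i,I).$$
As $t\to\infty$, these converge in total variation to $P_i\otimes\mathcal N(0,I)$, whose leakage is $F[P_i]$. ∎

**Proof of Theorem 4.2.** Fix $t,y,i,j$. For $s\in[0,1]$, let $Q_s$ be the Gibbs measure on $\mathcal B$ with potential
$$(1-s)U_i(x)+sU_j(x)-y\cdot x+t\|x\|^2/2 .$$
This potential is $(1+t)$-strongly convex. For a unit vector $e$, Cauchy–Schwarz and (2) give
$$\Big|\frac d{ds}\mathbb E_{Q_s}[e\cdot X]\Big|=\big|\operatorname{Cov}_{Q_s}(e\cdot X,\,U_j-U_i)\big|\le\frac{\|u_i-u_j\|}{1+t}.$$
Integrating over $s$ shows that Lemma A.1 applies with $v(t)=1/(1+t)$ and $\lambda=1$.

For composition, replace the rounds by their Gaussian counterparts one at a time, starting from the last. When replacing round $t$, fix the earlier outputs and the later Gaussian outputs. Let $c_i$ be their joint likelihood under hypothesis $i$, which does not depend on the output of round $t$. The map $\ell\mapsto F(c_1\ell_1,\dots,c_m\ell_m)$ is an identification gain. Apply the one-round inequality to it, and integrate over the fixed outputs. ∎

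**Proof of Theorem 4.1.** The first claim is Theorem 4.2 with $U_i=\|x-\theta_i\|^2/2$ and $u_i=\theta_i$.

For the cube, let $v(t)$ be the supremum over $h\in\mathbb R$ of the variance of the density $p(x)\propto e^{hx-(1+t)x^2/2}$ on $[-a,a]$. The Jacobian of $b_i(t,y)$ with respect to $\theta_i$ is a diagonal covariance matrix with entries at most $v(t)$. So Lemma A.1 applies with this $v$.

If $\mu$ is the mean of $p$, integration by parts gives
$$(1+t)\operatorname{Var}_pX=1-(a-\mu)p(a)-(a+\mu)p(-a)<1 .$$
The variance tends to zero as $|h|\to\infty$, so its supremum is attained. Hence $v(t)<1/(1+t)$ for every $t$, and $\lambda<1$. Also $v(t)\le a^2$, so $\lambda\le\int_0^\infty\min(a^4,t^{-2})\,dt=2a^2$. ∎

### B Proof of Lemma 4.3 and Theorem 4.4

We prove a more general form of Lemma 4.3, which also covers marginals of convex bodies.

**Lemma B.1.** *Let $g$ be a log-concave density with compact support $[l,u]$. Put $M(\theta)=\int e^{\theta x}g(x)dx$, and let $P_\theta$ have density $e^{\theta x}g(x)/M(\theta)$. Then $M$ has a zero in the open upper half-plane. For every zero $z$, there is a bounded $w$ with $\mathbb E_{P_\theta}w=1/(\theta-z)$ for all real $\theta$.*

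*Proof.* The function $M$ is entire of exponential type. If it had no zeros, Hadamard factorization would make $\log M$ affine, and $g$ would have variance zero. The zeros are nonreal and occur in conjugate pairs.

Set $A(x)=\int_l^xe^{zs}g(s)ds$ and $w(x)=-e^{-zx}A(x)/g(x)$ on $(l,u)$. Since $M(z)=0$, we have $A(l)=A(u)=0$. To the left of a mode of $g$, monotonicity gives $|A(x)|\le Cg(x)$. To the right, the same bound follows from $A(x)=-\int_x^ue^{zs}g(s)ds$. So $w$ is bounded. Integration by parts gives
$$\int w(x)e^{\theta x}g(x)dx=-\int e^{(\theta-z)x}A(x)dx=\frac{M(\theta)}{\theta-z}.\qquad∎$$

Take $g\propto e^{-x^2/2}\mathbf 1_{[-a,a]}$. Then $M(\theta)$ is a constant multiple of $e^{\theta^2/2}\Delta(\theta)$, and rescaling gives Lemma 4.3.

We will use the following consequence of Hoeffding's inequality. Suppose $|w|\le W$, and the means of $w$ under two laws differ in modulus by at least $h$. Project $w$ onto the direction of this difference, average over $b$ independent samples, and threshold at the midpoint. Under either law, this test errs with probability at most
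$$\exp\big(-bh^2/(8W^2)\big).\tag{4}$$

**Proof of Theorem 4.4(a).** Here we keep $\sigma$ general. Given $S$, the columns are independent. Let $\varepsilon_1,\dots,\varepsilon_k$ be independent uniform signs with average $\bar\varepsilon$. For one column and any function $h$,
$$\mathbb E[h(\theta)\mid S=1]-\mathbb E[h(\theta)\mid S=-1]=2\,\mathbb E[\varepsilon_1\cdots\varepsilon_k\,h(\bar\varepsilon)].\tag{5}$$
For smooth $h$, the right side equals $2k^{-k}\,\mathbb Eh^{(k)}(\bar U)$, where $\bar U$ averages $k$ independent uniform variables on $[-1,1]$.

Let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2)$, and apply this with $h(\theta)=\phi_\tau(y-\theta)$. The total variation distance in one Gaussian coordinate is at most
$$k^{-k}\|\phi_\tau^{(k)}\|_1\le(k\tau)^{-k}\sqrt{k!}\le(k\tau^2)^{-k/2},$$
because the $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$. Over all coordinates, the distance is at most $d(k\tau^2)^{-k/2}$.

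For the truncated mechanism, take $h(\theta)=1/(\theta-z)$ from Lemma 4.3. The right side of (5) is $2^{1-k}$ times a $k$th finite difference with step $2/k$. Its modulus is
$$\frac{2\,k!\,k^{-k}}{\prod_{j=0}^k|-1+2j/k-z|}\ge K^{-k-1},\qquad K=e(1+|z|).$$
Choose $k=\lfloor\log d/(4\log K)\rfloor$. The gap is then at least $d^{-1/4}/K$, so (4) with $b=d$ gives error $e^{-\Omega(\sqrt d)}$. For this $k$, we have $d(k\tau^2)^{-k/2}=d^{-\Omega(\log\log d)}$. ∎

The next lemma is used for part (b) and for the simulation lower bounds.

**Lemma B.2.** *In the setting of Lemma B.1, let $\beta=\operatorname{Im}z>0$. Draw $\theta$ from one of the densities $\pi_\pm(\theta)=\phi(\theta)(1\pm\sin\omega\theta)$.*

*(i) The laws $Q_\pm$ of $\theta+\tau Z$ have densities $q(1\pm\eta s)$, where $q$ is a density, $|s|\le1$, and*
$$\eta=\exp\Big(-\frac{\omega^2\tau^2}{2(1+\tau^2)}\Big).$$
*Moreover, $\mathrm{TV}(Q_+^{\otimes d},Q_-^{\otimes d})\le\sqrt d\,\eta$.*

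*(ii) For $\omega\ge\omega_0(z)$, the means of $w$ under $P_\pm=\int P_\theta\,\pi_\pm(\theta)d\theta$ differ in modulus by at least $\pi|\phi(z)|e^{-\beta\omega}$.*

*Proof.* (i) Under the prior $\phi$, let $q$ be the output density. The posterior given $y$ is $\mathcal N\big(\frac y{1+\tau^2},\frac{\tau^2}{1+\tau^2}\big)$. The posterior mean of $\sin\omega\theta$ is therefore $\eta\sin\frac{\omega y}{1+\tau^2}$, which gives the stated densities. Their Hellinger affinity is at least $\sqrt{1-\eta^2}$. So the product distance is at most $\sqrt{1-(1-\eta^2)^d}\le\sqrt d\,\eta$.

(ii) Let $\omega\ge\beta+1$. In the integral $\int\phi(\theta)e^{\pm i\omega\theta}(\theta-z)^{-1}d\theta$, move the contour to $\mathbb R\pm i\omega$. On the new contour, $|\theta-z|\ge1$ and
$$\phi(\theta)e^{\pm i\omega\theta}=\phi(\operatorname{Re}\theta)e^{-\omega^2/2}.$$
Only the upward shift crosses the pole. Hence
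$$\Big|\int\frac{\phi(\theta)\sin\omega\theta}{\theta-z}d\theta-\pi\phi(z)e^{i\omega z}\Big|\le e^{-\omega^2/2}.$$
The difference of means is twice this integral, and the claim follows for large $\omega$. ∎

**Proof of Theorem 4.4(b).** Choose $\omega=\Theta(\sqrt{\log d})$ so that $\eta=1/(3d^2)$. Put $b=\lceil Ce^{2\beta\omega}\log d\rceil$ and $N=\lfloor d/b\rfloor$. The query encodes each bit of $D$ by $b$ independent draws from $\pi_+$ or $\pi_-$, and sets unused coordinates to zero.

By Lemma B.2(i), the Gaussian log-likelihood ratio between any two datasets is at most
$$d\log\frac{1+\eta}{1-\eta}\le3d\eta=\frac1d .$$
For large $C$, Lemma B.2(ii) and (4) recover each bit from the truncated output with error at most $d^{-2}$. A union bound finishes the proof. ∎

### C Proof of Theorem 5.2

Write $p_\theta(x)=e^{\theta x-x^2/2}/M(\theta)$ on $[-a,a]$, where $M$ has the same zeros as $\Delta$. Lemma B.1 gives $\rho<\infty$. If $|y|\le\pi/(2a)$, then
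$$\operatorname{Re}M(\theta+iy)=\int_{-a}^a\cos(yx)e^{\theta x-x^2/2}dx>0\qquad(\theta\in\mathbb R),$$
so $\rho\ge\pi/(2a)$. Put $L=\log(\sqrt d/\delta)$.

#### Lower bound

We first record an elementary bound, valid for any two laws:
$$\mathrm{TV}(P^{\otimes d},Q^{\otimes d})\ge\tfrac34\min\{1,\sqrt d\;\mathrm{TV}(P,Q)/9\}.\tag{6}$$
To prove it, choose $A$ with $P(A)-Q(A)=h=\mathrm{TV}(P,Q)$. Unbiased rounding of $\mathbf 1_A-(P(A)+Q(A))/2$ gives a random sign with mean $h/2$ under $P$ and $-h/2$ under $Q$.

Let $d'\ge d/2$ be the largest odd integer at most $d$. Let $\psi(\mu)$ be the expected majority of $d'$ independent signs of mean $\mu$. The left side of (6) is at least $\psi(h/2)$. We have $\psi(0)=0$ and $\psi'(\mu)\propto(1-\mu^2)^{(d'-1)/2}$, so $\psi$ is increasing and concave on $[0,1]$. Hoeffding's inequality and $\psi(1)=1$ give $\psi(\min\{1,3/\sqrt{d'}\})\ge3/4$. Concavity now yields (6).

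Fix a zero with imaginary part $\beta>0$. Since $w$ is bounded, Lemma B.2(ii) gives $\mathrm{TV}(P_+,P_-)\ge ce^{-\beta\omega}$ for $\omega\ge\omega_0$. Choose $\omega$ so that $ce^{-\beta\omega}=36\delta/\sqrt d$. Then $\omega=(L-O(1))/\beta$, which exceeds $\omega_0$ for large $L$. Since $\delta\le1/4$, inequality (6) gives
$$\mathrm{TV}(P_+^{\otimes d},P_-^{\otimes d})\ge3\delta .$$

Suppose $n$ releases simulate the mechanism with error $\delta$. Average the simulation guarantee over the priors $\pi_\pm^{\otimes d}$. Data processing and Lemma B.2(i) with $\tau^2=1/n$ give
$$3\delta\le2\delta+\sqrt d\,e^{-\omega^2/(2(n+1))}.$$
Therefore
$$n\ge\frac{\omega^2}{2L}-1=\frac L{2\beta^2}-O(1).\tag{7}$$
Taking $\beta$ arbitrarily close to $\rho$ proves $\liminf n^*/L\ge1/(2\rho^2)$.

#### Upper bound

Fix $0<r<r_1<\rho$. Constants below depend only on $a,r,r_1$. We construct a scalar kernel and apply it to each coordinate.

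**Step 1: a uniform bound in a strip.** For real $\theta$, the function
$$\zeta\mapsto a\rho-\log|M(\theta+\zeta)/M(\theta)|$$
is nonnegative and harmonic on $|\zeta|<\rho$, and equals $a\rho$ at zero. Harnack's inequality gives $|M(\theta+iy)|\ge cM(\theta)$ for $|y|\le r_1$, uniformly in $\theta$. Also $p_{\theta+u}(x)\le e^{2a|u|}p_\theta(x)$ for real $u$. Hence
$$|p_{\theta+u+iy}(x)|\le Ce^{2a|u|}p_\theta(x)\qquad(|y|\le r_1).$$

For $s\in[1/2,1]$, define the windowed Fourier transform
$$J_s(\xi;\theta,x)=\int_{\mathbb R}p_{\theta-u}(x)\,e^{i\xi u-u^2/(2s)}du .$$
Shifting the contour to $\mathbb R+ir_1\operatorname{sgn}\xi$, and then applying Fourier inversion, gives
$$|J_s(\xi;\theta,x)|\le Ce^{-r_1|\xi|}p_\theta(x),\qquad\frac1{2\pi}\int J_s(\xi;\theta,x)\,d\xi=p_\theta(x).\tag{8}$$

**Step 2: the kernel is positive.** For $n\ge2$, put $\tau^2=1/n$, $s=1-\tau^2$ and $\Omega=2rn$. Define
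$$R(y,x)=\frac{\sqrt s}{2\pi}\int_{|\xi|\le\Omega/s}e^{s\tau^2\xi^2/2}J_s(\xi;y,x)\,d\xi .$$
This is real because $J_s(-\xi)=\overline{J_s(\xi)}$. By (8),
$$\Big|\frac{R(y,x)}{p_y(x)}-1\Big|\le C\int\Big|\sqrt s\,e^{s\tau^2\xi^2/2}\mathbf 1_{|\xi|\le\Omega/s}-1\Big|e^{-r_1|\xi|}d\xi .$$
On $|\xi|\le\Omega/s$ we have $s\tau^2\xi^2/2\le r|\xi|$. The integrand is thus at most $2e^{-(r_1-r)|\xi|}$, and it tends to zero pointwise as $n\to\infty$. By dominated convergence, there is $n_0$ such that $R(y,x)>0$ for all $n\ge n_0$, all $y\in\mathbb R$ and all $x\in[-a,a]$.

**Step 3: the kernel is accurate.** Since $s+\tau^2=1$, completing the square gives
$$\mathbb E\,e^{i\xi(u+\tau Z)-(u+\tau Z)^2/(2s)}=\sqrt s\,e^{-s\tau^2\xi^2/2}\,e^{is\xi u-u^2/2}.$$
By Fubini's theorem,
$$\mathbb EJ_s(\xi;\theta+\tau Z,x)=\sqrt s\,e^{-s\tau^2\xi^2/2}J_1(s\xi;\theta,x).$$
Substitute this into $R$, and use (8) together with $r_1\Omega\ge2r^2n$:
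$$\mathbb ER(\theta+\tau Z,x)=\frac1{2\pi}\int_{|\xi|\le\Omega}J_1(\xi;\theta,x)\,d\xi=p_\theta(x)\big(1+O(e^{-2r^2n})\big).\tag{9}$$
The error is uniform in $\theta$ and $x$.

**Step 4: normalization and tensorization.** We have $\int J_s(\xi;y,x)dx=\sqrt{2\pi s}\,e^{-s\xi^2/2}$, which does not depend on $y$. So $c_n=\int R(y,x)dx$ is constant in $y$. Integrating (9) over $x$ gives $c_n=1+O(e^{-2r^2n})$.

Thus $R/c_n$ is a Markov kernel for $n\ge n_0$. Apply it independently to each coordinate of the average of the $n$ releases. By (9), each output coordinate has $\chi^2$ divergence $O(e^{-4r^2n})$ from its target. The bound $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality give total variation error at most $C\sqrt d\,e^{-2r^2n}$.

Hence $n^*\le L/(2r^2)+O(1)$. Taking $r$ arbitrarily close to $\rho$ completes the proof. ∎

### D Proof of Theorem 5.1

**Stationarity.** Let $X\sim T_\theta$ and $Y\sim G^1_\theta$ be independent, and put $U=(X+Y)/2$. The joint density of $(X,U)$ is proportional to
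$$\mathbf 1_{\mathcal B}(x)\,e^{-\|x-u\|^2-\|u-\theta\|^2}.$$
So $X$ given $U$ has law $\mathcal N^T(U,1/2,\mathcal B)$, and the update in (1) preserves $T_\theta$.

**Contraction.** By (2), every law $\mathcal N^T(u,s^2,\mathcal B)$ has covariance at most $s^2I$. The KL divergence in this exponential family is the Bregman divergence of its log-partition function. Between centers $u$ and $u'$, it is therefore at most $\|u-u'\|^2/(2s^2)$. The second inequality in (2) then gives
$$W_1\big(\mathcal N^T(u,s^2,\mathcal B),\mathcal N^T(u',s^2,\mathcal B)\big)\le\|u-u'\| .$$
It follows that $W_1(\operatorname{law}X_1,T_\theta)\le\mathbb E\|Y_1-\theta\|\le\sqrt d$. Coupling with a stationary chain that uses the same $Y_j$ shows that each update at least halves the $W_1$ distance. Hence $W_1(\operatorname{law}X_{n-1},T_\theta)\le2^{2-n}\sqrt d$.

For the last update, the laws of $x+Y_n$ and $x'+Y_n$ have total variation distance at most $\|x-x'\|/2$. Thus
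$$\mathrm{TV}(\operatorname{law}X_n,T_\theta)\le2^{1-n}\sqrt d,$$
which proves the upper bound.

**Lower bound.** Restrict to inputs $\theta=te_1$. The first output coordinate is then an exponential tilt of the first marginal of $T_0$. This marginal is compactly supported, and it is log-concave by Prékopa's theorem. The other coordinates of the Gaussian releases carry no information about $t$. Lemmas B.1 and B.2 therefore apply, and the derivation of (7) with a single coordinate gives $n^*\ge\log(1/\delta)/(2\beta^2)-O(1)$.

An exact simulation from any positive noise level would keep $n^*$ bounded as $\delta\to0$, so none exists. ∎

### E Proof of Proposition 5.3

As $a\to\infty$, we have $\Delta(a-\zeta)=\Phi(\zeta)-\Phi(\zeta-2a)\to\Phi(\zeta)$ locally uniformly on $\mathbb C$. Hurwitz's theorem gives $\limsup\rho\le\rho_\infty$.

Conversely, suppose $a_j\to\infty$ and the corresponding normalizing constants have zeros $\theta_j+iy_j$ with $y_j\to y\in\mathbb R$. By symmetry, assume $\theta_j\ge0$. Let $\nu_j$ be the standard normal law conditioned on $[-a_j-\theta_j,\,u_j]$, where $u_j=a_j-\theta_j$. Its characteristic function vanishes at $y_j$. Pass to a subsequence along which $u_j\to u\in[-\infty,\infty]$.

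If $u=+\infty$, then $\nu_j$ converges weakly to $\mathcal N(0,1)$. If $u=-\infty$, then $\nu_j$ translated by $-u_j$ converges weakly to a point mass. Neither limit has a characteristic function with a real zero. Since weak convergence implies locally uniform convergence of characteristic functions, both cases are impossible.

So $u$ is finite, and the limiting characteristic function satisfies
$$e^{-y^2/2}\,\frac{\Phi(u-iy)}{\Phi(u)}=0 .$$
Hence $|y|\ge\rho_\infty$, which proves $\liminf\rho\ge\rho_\infty$. ∎
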